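# How Exactly Must the Assumptions Behind Dempster's Rule Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson derived Dempster's rule from two assumptions, (A) and (B). This paper determines what remains of his justification when they hold only to within $\varepsilon$. It is shown that a rule which ignores the names of elements is then within $\varepsilon+100\varepsilon^2$ of a weighted power rule, which satisfies (A) exactly. The bound is independent of the number of sources, their size and their conflict, and its leading term is best possible. The worst-case distance from Dempster's rule itself is then found up to a universal constant factor. In general it grows linearly with the weight of conflict, but for commutative rules it is bounded independently of the conflict.

## 1 INTRODUCTION

Wilson [93] showed that Dempster's rule is the only way of combining sources of evidence that satisfies two assumptions. Assumption (A) says that combination commutes with Bayesian conditioning of the sources. Assumption (B) says that certain evidence does not alter the probabilities of a two-element source with which it has no conflict. He regarded both as plausible, but found (A) strong and was unsure when it should hold.

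Someone who shares this doubt may still accept that the assumptions are nearly right. Is such a person committed to a rule which is nearly Dempster's? This is not obvious. Wilson's argument compares probabilities along chains of auxiliary structures, and errors can build up along a chain. Also, Dempster's rule divides by a probability which may be arbitrarily small.

The question is answered here in two parts. The first shows that errors in (A) do not build up at all: if a rule ignores the names of elements, they can be removed by a uniformly small correction. The second shows exactly how much room the assumptions leave around Dempster's rule.

Section 2 sets out the framework. Section 3 defines the rules that arise and discusses earlier work, and section 4 states the approximate assumptions. The two main results are proved in sections 5 and 6.

## 2 SOURCE STRUCTURES AND C-RULES

The framework is that of [Dempster, 67], in the terminology of [Wilson, 93].

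### 2.1 SOME NOTATION

Logarithms are natural. If $\mu$ is a non-zero, non-negative function on a finite set, $[\mu]$ is the probability function proportional to it. For probability functions, $\mu_\Delta$ denotes $\mu$ conditioned on $\Delta$, and

$$d(\mu,\nu)=\max_X|\mu(X)-\nu(X)|=1-\sum_x\min\{\mu(x),\nu(x)\},$$

$$\mathrm{KL}(\mu\|\nu)=\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)}.$$

### 2.2 SOURCE STRUCTURES

**Definition: Multiple Source Structure**

Let $\Theta$ be a finite set with at least two elements. A *source* over $\Theta$ consists of a finite set $\Omega_i$, a probability function $P_i$ on it, and a map $I_i:\Omega_i\to2^\Theta$ such that $P_i(l)=0$ whenever $I_i(l)=\emptyset$. We call $I_i(l)$ the *focal set* of the element $l$. The source has belief function $\mathrm{Bel}_i(X)=P_i\{l:I_i(l)\subseteq X\}$. It is *vacuous* if it has a single element, with focal set $\Theta$.

A *multiple source structure* $s$, or simply a *structure*, is a family of sources over $\Theta$ indexed by a finite non-empty set $\psi$. We write $\Omega^s=\prod_i\Omega_i$ and $P^s(\omega)=\prod_iP_i(\omega_i)$.

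**Definition: Live Tuples and Weight of Conflict**

A tuple $\omega\in\Omega^s$ is *live* if $P^s(\omega)>0$ and $\bigcap_iI_i(\omega_i)\ne\emptyset$. Let $R^s$ be the set of live tuples. The structure is *combinable* if $R^s\neq\emptyset$, and its *weight of conflict* [Shafer, 76] is then $-\log P^s(R^s)$. All structures below are combinable.

**Definition: Conditioning a Structure**

Let $\Delta=\prod_i\Delta_i$ be a product subset of $\Omega^s$ containing a live tuple. Then $s_\Delta$ is the structure obtained by restricting each source to $\Delta_i$ and conditioning $P_i$ on $\Delta_i$.

### 2.3 C-RULES

**Definition: C-rule**

A *C-rule* $\pi$ assigns to each structure $s$ a probability function $\pi^s$ on $\Omega^s$ with $\pi^s(R^s)=1$. The combined belief in $X$ is $\pi^s\{\omega:\bigcap_iI_i(\omega_i)\subseteq X\}$.

The condition $\pi^s(R^s)=1$ expresses Wilson's two constraints, that contradictions and zero probabilities be respected.

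**Definition: Three Invariance Properties**

A C-rule is

* *name-independent* if renaming the elements of the sets $\Omega_i$ merely renames the tuples in its output;
* *commutative* if permuting the sources merely permutes the co-ordinates of its output;
* *mass-determined* if, for given $\Theta$ and $\psi$, the combined belief function depends only on the functions $\mathrm{Bel}_i$.

None of these is assumed unless stated.

## 3 DEMPSTER'S RULE AND WEIGHTED POWER RULES

### 3.1 THE RULES

**Definition: the Dempster C-rule**

$\pi_{DS}^s$ is $P^s$ conditioned on $R^s$.

**Definition: Weighted Power Rule**

A C-rule $\rho$ is a *weighted power rule* if, for each $\Theta$ and $\psi$, there are real numbers $\alpha_i$ and a positive function $w$ such that, on live tuples,

$$\rho^s(\omega)\ \propto\ w\big((I_i(\omega_i))_{i\in\psi}\big)\prod_{i\in\psi}P_i(\omega_i)^{\alpha_i}.$$

The domain of $w$ is the set of tuples of subsets of $\Theta$ with non-empty intersection. Dempster's rule is the case $w=1$, $\alpha_i=1$.

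### 3.2 DISCUSSION OF EARLIER WORK

Besides [Wilson, 93], axiomatic treatments of Dempster's rule or its unnormalised form include [Dubois and Prade, 86; Smets, 90; Klawonn and Schwecke, 92]. These all take their assumptions to hold exactly, and I know of no quantitative version of any of them. Zadeh's well-known example [Zadeh, 84] shows that under high conflict the rule is sensitive to its inputs. Our concern is its sensitivity to its assumptions.

The form of a weighted power rule is not new. Rules with all exponents equal to 1 appear in [Zhang, 94; Fixsen and Mahler, 97], and powers appear in externally Bayesian pooling [Genest, 84]. The closest exact result is Theorem 1 of [Chambers, Masatlioglu and Raymond, 23]. It says that a positive, continuous distortion of a single probability function on three or more states commutes with conditioning if and only if it is a weighted power. Their Corollary 2 forces the power to be 1 by splitting probability between states, an idea reused in section 6. Theorem 1 below allows errors, any number of conflicting sources, and discontinuous rules.

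The stability of exact conditions has been studied since [Hyers, 41], and the use of an invariant mean for this purpose is due to Székelyhidi [86]. Sandomirskiy and Tamuz [23] studied an approximate form of a different axiom, decomposability, for stochastic choice.

The difficulty here is that we must average logarithms of probabilities, which $d$ does not control. Standard reverse Pinsker inequalities [Sason, 15; Binette, 18] use a lower bound on the probabilities or a bound on the likelihood ratio, and no such bound is available uniformly in the number of sources. Lemma 2 provides a substitute, using a stopping argument in the style of [John and Nirenberg, 61]. Lemma 3 adapts the standard method of bounded differences [McDiarmid, 89].

## 4 APPROXIMATE ASSUMPTIONS ON C-RULES

### 4.1 THE ASSUMPTIONS

**Definition: Assumption (A$_\varepsilon$)**

For every structure $s$ and every product subset $\Delta$ with $\pi^s(\Delta)>0$,

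$$d\big((\pi^s)_\Delta,\ \pi^{s_\Delta}\big)\le\varepsilon .$$

Wilson states (A) for the deletion of a single element, and notes that it extends to all product subsets. It is this extended form that we relax. Thus (A$_0$) is (A).

**Definition: Assumption (B$_\beta$)**

Call a structure *elementary* if one source $k$ has two elements, every other source has one, and both tuples have focal sets with non-empty intersection. The assumption is that for every elementary $s$ and each $\omega\in\Omega^s$,

$$|\pi^s(\omega)-P_k(\omega_k)|\le\beta .$$

Thus (B$_0$) is Wilson's (B). Every weighted power rule satisfies (A), since conditioning only multiplies each $P_i$ by a constant.

### 4.2 PADDING

Wilson connects tuples by adding to each source one element with focal set $\Theta$. We need a whole ladder of such elements, since an absolute error in a probability controls the odds only when they are moderate.

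It is convenient to describe source $i$ by *raw masses* $p_i(l)\geq0$ proportional to $P_i(l)$. Fix $\eta>0$.

**Definition: Padded Structures and Steps**

A structure with raw masses is *padded* if for each $i$ there is a finite interval of integers $J_i$, containing $0$, such that:

* for each $j\in J_i$, source $i$ has an element $*_j$ with focal set $\Theta$ and raw mass $e^{j\eta}$;
* every positive raw mass of source $i$ lies between the least and the greatest of these.

A *step* is a pair of live tuples which differ in just one co-ordinate, where their raw masses are within a factor $e^\eta$ of each other.

Any structure can be padded by adding elements. In a padded structure, the $k$th co-ordinate of a live tuple $\omega$ can be changed to $*_0$ in at most

$$1+|\log p_k(\omega_k)|/\eta\tag{1}$$

steps. First move to $*_j$, where $j$ is $\eta^{-1}\log p_k(\omega_k)$ rounded towards zero, and then move along the ladder. The tuples stay live because focal sets are only enlarged. In particular, any two live tuples are joined by steps.

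**Lemma 1**

Let $\pi$ satisfy (A$_\varepsilon$) and (B$_\beta$), where $\xi=\varepsilon+\beta+\eta/4<1/2$, and let $t$ be padded. Then $\pi^t$ is positive on all live tuples, and across any step $\log(\pi^t/P^t)$ changes by at most

$$c=\frac{\varepsilon+\beta}{1/4-\xi^2}.$$

**Proof**

Let $\Delta=\{\omega,\omega'\}$ be a step with $\pi^t(\Delta)>0$. Then $\Delta$ is a product subset and $t_\Delta$ is elementary. Put $q=(\pi^t)_\Delta(\omega)$ and $q_0=(P^t)_\Delta(\omega)$. The two assumptions give $|q-q_0|\le\varepsilon+\beta$, and the definition of a step gives $|q_0-1/2|\le\eta/4$.

So $q$ and $q_0$ both lie within $\xi$ of $1/2$, and $\pi^t$ is positive at both $\omega$ and $\omega'$. On this interval $\log(x/(1-x))$ has slope at most $1/(1/4-\xi^2)$, which gives the bound $c$. Finally, $\pi^t$ is positive on some live tuple, and positivity spreads along steps to all of them. ∎

## 5 THE STABILITY OF ASSUMPTION (A)

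**Theorem 1**

Let $\pi$ be a name-independent C-rule satisfying (A$_\varepsilon$) and (B$_\beta$), where $\varepsilon\le1/100$ and $\varepsilon+\beta<1/2$. Then there is a weighted power rule $\rho$ such that, for every structure $s$,

$$d(\pi^s,\rho^s)\le\varepsilon+100\varepsilon^2 .$$

Only a very weak form of (B) is needed, and $\beta$ does not enter the bound.

### 5.1 A REVERSE PINSKER INEQUALITY

A *product function* on $X=X_1\times\dots\times X_n$ is one of the form $\kappa(x)=\prod_i\kappa_i(x_i)$ with $\kappa_i\ge0$.

**Lemma 2**

Let $\mu$ and $\nu$ be probability functions with the same support on a finite product $X$, and let $\delta\le1/50$. Suppose that $d([\kappa\mu],[\kappa\nu])\le\delta$ for every product function $\kappa$ with $\kappa\mu\ne0$. Then

$$\mathrm{KL}(\mu\|\nu)\le25\delta^2 .$$

**Proof**

We may assume $\delta>0$. A *cylinder of depth $k$* is a set of positive probability obtained by fixing the first $k$ co-ordinates, where $0\le k\le n$. Let $S$ be the maximum of $\mathrm{KL}(\mu_C\|\nu_C)$ over cylinders $C$. Each pair $(\mu_C,\nu_C)$ satisfies the hypothesis, and two intersecting cylinders are nested. So, on replacing $(\mu,\nu)$ by a maximising pair, it is enough to bound $S$ in the case $S=\mathrm{KL}(\mu\|\nu)$.

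For $x$ in the support, let $M_k(x)=\nu(C)/\mu(C)$, where $C$ is the cylinder of depth $k$ containing $x$. Under $\mu$ this is a martingale with $M_0=1$.

We first bound its jumps. Let $C'$ and $C''$ be distinct cylinders of depth $k$ inside one of depth $k-1$, and let $q$ be the ratio of the values of $M_k$ on them. For $a>0$, the function $\kappa=a1_{C'}+1_{C''}$ is a product function. Choose $a$ so that the odds of $C'$ against $C''$ are $q^{-1/2}$ under $[\kappa\mu]$. They are then $q^{1/2}$ under $[\kappa\nu]$, so $|\sqrt q-1|/(\sqrt q+1)\le\delta$. Hence

$$q\le r:=\Big(\frac{1+\delta}{1-\delta}\Big)^2\le1+4.2\,\delta .$$

Since $M_{k-1}$ is an average of these values of $M_k$, we have $1/r\le M_k/M_{k-1}\le r$.

Let $\tau$ be the first $k$ with $|M_k-1|>4\delta$, or $n$ if there is none. Then $(1-4\delta)/r\le M_\tau\le(1+4\delta)r$, so $|M_\tau-1|\le9\delta$ and $M_\tau\ge0.8$. The cylinders $C$ at which we stop partition the support, so

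$$\mathbb E_\mu|M_\tau-1|=\sum_C|\nu(C)-\mu(C)|\le2\delta .$$

The event $|M_\tau-1|>4\delta$ therefore has probability at most $1/2$. Outside this event the stopping cylinder is a single point. By the chain rule and $\mathbb E_\mu M_\tau=1$,

$$S=\mathbb E_\mu(-\log M_\tau)+\sum_C\mu(C)\,\mathrm{KL}(\mu_C\|\nu_C)\le\mathbb E_\mu(M_\tau-1-\log M_\tau)+S/2 .$$

Now $m-1-\log m=\int_1^m\frac{x-1}{x}\,dx\le(m-1)^2/1.6$ for $m\ge0.8$. So the last expectation is at most $9\delta\cdot2\delta/1.6$, and $S\le22.5\,\delta^2$. ∎

### 5.2 PROOF OF THEOREM 1

Fix $\Theta$ and the index set, which we write as $\{1,\dots,n\}$. Fix $\eta>0$ with $\varepsilon+\beta+\eta/4<1/2$, and take $c$ from Lemma 1.

A *type* is a pair $(A,p)$ of a focal set and a raw mass, with $p=0$ if $A=\emptyset$. A *profile* is an $n$-tuple $u=((A_i,p_i))_i$ of types. Live profiles, and steps between them, are defined as for tuples. Let $o$ be the profile all of whose entries are $(\Theta,1)$.

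A *list* $\lambda$ consists of finitely supported functions $\lambda_1,\dots,\lambda_n$ from types to non-negative integers, such that $\lambda(u)=\prod_i\lambda_i(u_i)$ is positive for some live profile $u$. It describes a structure $s(\lambda)$ in which source $i$ has $\lambda_i(A,p)$ elements of type $(A,p)$. Up to renaming, every structure arises in this way.

If $G$ is a real function on live profiles, let $Q(\lambda,G)$ be the probability function on the live tuples of $s(\lambda)$ that is proportional to $e^{G(u)}$, where $u$ is the profile of the tuple.

**(i) One Function for All Structures**

Let $\Lambda$ be a list with $s(\Lambda)$ padded. By name-independence, tuples with the same profile receive the same probability. By Lemma 1, therefore, $\pi^{s(\Lambda)}=Q(\Lambda,F_\Lambda)$ for a function $F_\Lambda$ with $F_\Lambda(o)=0$. We set $F_\Lambda=0$ on profiles that do not occur in $\Lambda$.

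Across a step between profiles occurring in $\Lambda$, the function $F_\Lambda$ changes by at most $c+\eta$. So (1) gives

$$|F_\Lambda(u)|\le B(u):=(c+\eta)\sum_i\big(1+|\log p_i|/\eta\big).$$

Order lists pointwise. Any finitely many lists lie below some padded list, so the padded lists form a directed set. By Tychonoff's theorem, a subnet of $(F_\Lambda)$ converges pointwise to a function $F$. This has $F(o)=0$ and changes by at most $c+\eta$ across every step.

If $\lambda\le\Lambda$, then $s(\lambda)$ is obtained by conditioning $s(\Lambda)$ on a product subset, which has positive probability by Lemma 1. So (A$_\varepsilon$) gives $d(\pi^{s(\lambda)},Q(\lambda,F_\Lambda))\le\varepsilon$. In the limit,

$$d\big(\pi^{s(\lambda)},Q(\lambda,F)\big)\le\varepsilon\quad\text{for every list }\lambda .$$

**(ii) Rescaling the Raw Masses**

The multiplicative group $Z=(0,\infty)^n$ acts on profiles by $zu=((A_i,z_ip_i))_i$. Put

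$$F_z(u)=F(zu)-F(zo).$$

The action preserves steps, so $|F_z(u)|\le B(u)$ for all $z$. Rescaling the raw masses of a source does not change the structure, so

$$d\big(\pi^{s(\lambda)},Q(\lambda,F_z)\big)\le\varepsilon\quad\text{for all }\lambda\text{ and }z.\tag{2}$$

Fix $\lambda$ and $z$, and let $X_i$ be the support of $\lambda_i$. On $\prod_iX_i$ let $\mu=[\lambda e^F]$ and $\nu=[\lambda e^{F_z}]$, both taken to vanish off the live profiles.

Suppose $\kappa$ is a product function with integer-valued factors and $\kappa\mu\neq0$. Then $\kappa\lambda$ is a list, and $[\kappa\mu]$ and $[\kappa\nu]$ are the distributions of the profile under $Q(\kappa\lambda,F)$ and $Q(\kappa\lambda,F_z)$. By (2) they are within $2\varepsilon$ of each other. By homogeneity and continuity, the same holds for every product function $\kappa$ with $\kappa\mu\ne0$.

So Lemma 2 applies with $\delta=2\varepsilon$. Since $Q(\lambda,F)$ and $Q(\lambda,F_z)$ are both uniform on the tuples with a given profile,

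$$\mathrm{KL}\big(Q(\lambda,F)\,\|\,Q(\lambda,F_z)\big)=\mathrm{KL}(\mu\|\nu)\le100\varepsilon^2.\tag{3}$$

**(iii) Averaging**

Every abelian group has an invariant mean [Day, 57]. That is, there is a positive, translation-invariant linear functional $\mathbb M$ on the bounded real functions on $Z$, with $\mathbb M1=1$. Define

$$H(u)=\mathbb M_z\,F_z(u).$$

For $y\in Z$ we have $F_z(yu)=F_{zy}(u)+F_z(yo)$, and hence $H(yu)=H(u)+H(yo)$. In particular, $y\mapsto H(yo)$ is a homomorphism from $Z$ to $\mathbb R$. It is locally bounded, since $|H|\le B$, and so it equals $\sum_i\alpha_i\log y_i$ for some real $\alpha_i$. Therefore

$$H\big(((A_i,p_i))_i\big)=H\big(((A_i,1))_i\big)+\sum_i\alpha_i\log p_i .$$

It follows that $\rho^{s(\lambda)}=Q(\lambda,H)$ defines a weighted power rule.

**(iv) The Distance**

Fix $s=s(\lambda)$. Write $\nu_z=Q(\lambda,F_z)$ and $\nu_1=Q(\lambda,F)$. For live $\omega$, the function $z\mapsto\log\nu_z(\omega)$ is bounded, so we can form the arithmetic and geometric means

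$$\bar\nu(\omega)=\mathbb M_z\,\nu_z(\omega),\qquad g(\omega)=\exp\mathbb M_z\log\nu_z(\omega).$$

Then $\bar\nu$ is a probability function, and $d(\pi^s,\bar\nu)\le\varepsilon$ by (2). Also $[g]=\rho^s$.

By Jensen's inequality $g\le\bar\nu$. So $\sum_\omega g(\omega)\le1$, and hence $g\le\rho^s$ as well. This gives $d(\bar\nu,\rho^s)\le1-\sum_\omega g(\omega)$. By Jensen's inequality again, and (3),

$$\log\sum_\omega g(\omega)\ \ge\ \sum_\omega\nu_1(\omega)\log\frac{g(\omega)}{\nu_1(\omega)}\ =\ -\mathbb M_z\,\mathrm{KL}(\nu_1\|\nu_z)\ \ge\ -100\varepsilon^2 .$$

Thus $d(\bar\nu,\rho^s)\le100\varepsilon^2$, and the theorem follows. ∎

### 5.3 SHARPNESS

**Proposition**

For $0<\varepsilon<1/2$ there is a name-independent C-rule $\pi$ satisfying (A$_\varepsilon$) and (B$_\varepsilon$) such that, for every C-rule $\rho$ satisfying (A), some $s$ has $d(\pi^s,\rho^s)\ge\varepsilon$.

**Proof**

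Fix $\Theta$ and three distinct non-empty subsets $A_0,A_1,A_2$, with indices read modulo 3. Let $\pi$ be Dempster's rule, with one kind of exception. If $s$ consists of a single source with just two elements, equally probable and with focal sets $A_j$ and $A_{j+1}$, then $\pi^s$ gives the first of them probability $1/2+\varepsilon$. Conditioning an exceptional structure either leaves it alone or leaves a single element, so both assumptions hold.

Now apply $\rho$ to a single source with three equally probable elements, having focal sets $A_0,A_1,A_2$. Choose $j$ so that the element with focal set $A_{j+1}$ receives the greatest probability. By (A), on the exceptional structure obtained by deleting the element with focal set $A_{j+2}$, the rule $\rho$ gives the element with focal set $A_j$ probability at most $1/2$. ∎

The hypothesis on $\beta$ cannot simply be dropped either. The rule which is uniform on the most probable live tuples satisfies (A) and (B$_{1/2}$), and is not a weighted power rule.

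## 6 THE DISTANCE FROM DEMPSTER'S RULE

Let $n\ge1$, $N\ge2$ and $W\ge0$. Say that a structure has *size* $(n,N,W)$ if it has $n$ sources, each with at most $N$ elements, and weight of conflict at most $W$. Put

$$L=1+\log N,\qquad\sigma=\sqrt{n\,\min\{n,\,1+W\}} .$$

So $\sigma$ rises from $\sqrt n$ to $n$ as the conflict increases.

**Theorem 2**

Consider any one of the following classes of rules, with the corresponding value of $V$.

| | Class | $V$ |
|---|---|---|
| (i) | all C-rules | $L\sigma+W$ |
| (ii) | name-independent, commutative C-rules | $L\sigma$ |
| (iii) | name-independent, mass-determined C-rules | $\sigma$ |

If $\pi$ is in the class and satisfies (A$_\varepsilon$) and (B$_\varepsilon$), then for every $s$ of size $(n,N,W)$,

$$d(\pi^s,\pi^s_{DS})\le400\,\varepsilon V .$$

Conversely, there is a universal constant $c_0>0$ with the following property. For all $\varepsilon\geq0$, $n\ge2$, $N\geq2$ and $W\geq0$, there are a weighted power rule $\rho$ in the class, satisfying (B$_\varepsilon$), and a structure $s$ of size $(n,N,W)$, such that

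$$d(\rho^s,\pi^s_{DS})\ge c_0\min\{1,\varepsilon V\}.$$

The case $\varepsilon=0$ of (i) is Wilson's theorem. The upper bounds also bound the error in every combined belief. In the examples giving the lower bounds, the whole distance appears as an error in the combined belief in some proposition.

### 6.1 PERTURBING DEMPSTER'S RULE

**Lemma 3**

Let $s$ have size $(n,N,W)$, let $\mu=\pi^s_{DS}$, let $F$ be a real function on $R^s$, and let $a\ge0$.

(a) If $a\le1$ and $|F|\le a\,(h+\log(1/\mu))$ for a constant $h$, then

$$d(\mu,[\mu e^F])\le2a\,(h+n\log N).$$

(b) Let $\ell>0$, and let $b_i\ge0$ be functions on the supports of the $P_i$ with $\mathbb E_{P_i}e^{b_i/\ell}\le e$. Put

$$D(\omega,\omega')=\sum_{i:\ \omega_i\ne\omega'_i}\big(b_i(\omega_i)+b_i(\omega'_i)\big).$$

If $1+W\le n$ and $|F(\omega)-F(\omega')|\le aD(\omega,\omega')$ on $R^s$, then

$$d(\mu,[\mu e^F])\le18\,a\ell\sigma .$$

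**Proof**

Let $\zeta=\log\mathbb E_\mu e^{|F|}$. Then $[\mu e^F]\ge\mu e^{-|F|-\zeta}$, so by Jensen's inequality

$$d(\mu,[\mu e^F])\le1-\mathbb E_\mu e^{-|F|-\zeta}\le\mathbb E_\mu|F|+\zeta\le2\zeta.\tag{4}$$

(a) We have $\mathbb E_\mu e^{|F|}\le e^{ah}\sum_\omega\mu(\omega)^{1-a}\le e^{ah}N^{na}$. Now apply (4).

(b) We may assume $a>0$. Since $D$ satisfies the triangle inequality,

$$f(\omega)=\min_{\omega'\in R^s}\big(F(\omega')/a+D(\omega,\omega')\big)$$

extends $F/a$ to the support of $P^s$, and $|f(\omega)-f(\omega')|\le D(\omega,\omega')$ there. Subtracting a constant from $F$, we may assume that $\mathbb E_{P^s}f=0$.

Reveal the co-ordinates one at a time under $P^s$. The $i$th martingale difference $f_i$ of $f$ satisfies $|f_i|\le Y_i:=b_i(\omega_i)+\mathbb E_{P_i}b_i$. Jensen's inequality gives $\mathbb E_{P_i}b_i\le\ell$, so $\mathbb E_{P_i}e^{Y_i/\ell}\le e^2$. For $|\theta|\le1/\ell$, expanding the exponential gives

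$$\mathbb E\big[e^{\theta f_i}\mid\omega_1,\dots,\omega_{i-1}\big]\le1+\theta^2\ell^2\,\mathbb E_{P_i}e^{Y_i/\ell}\le\exp(e^2\theta^2\ell^2).$$

Hence $\mathbb E_{P^s}e^{|\theta f|}\le2\exp(e^2n\theta^2\ell^2)$. Take $\theta=\ell^{-1}\sqrt{(1+W)/n}$, which is at most $1/\ell$. Since $\mu\le e^WP^s$,

$$\log\mathbb E_\mu e^{\theta|f|}\le W+\log2+e^2(1+W)\le9(1+W).$$

If $a\le\theta$, Jensen's inequality gives $\zeta\le9(a/\theta)(1+W)=9a\ell\sigma$, and (4) applies. If $a>\theta$ then $a\ell\sigma>1$, and there is nothing to prove. ∎

### 6.2 PROOF OF THE UPPER BOUNDS

Since $V\ge1$, we may assume $\varepsilon\le1/100$. Write $\mu=\pi^s_{DS}$.

**(i) All C-rules**

Use the $P_i$ as raw masses, and add elements to $s$ to form a padded structure $t$, with $\eta=1$. Lemma 1 then holds with $c\le12\varepsilon$. Let $F$ be $\log(\pi^t/P^t)$ minus its value at $(*_0,\dots,*_0)$. Since $t_{\Omega^s}=s$, assumption (A$_\varepsilon$) gives

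$$d(\pi^s,[\mu e^F])\le\varepsilon .$$

Put $b_i=1+\log(1/P_i)$. Then

$$\mathbb E_{P_i}e^{b_i/L}=e^{1/L}\sum_lP_i(l)^{1-1/L}\le(eN)^{1/L}=e .$$

Suppose that $1+W\le n$. Two live tuples of $s$ can be joined by changing to $*_0$, in each of them, the co-ordinates in which they differ. So (1) gives $|F(\omega)-F(\omega')|\le12\varepsilon D(\omega,\omega')$. By Lemma 3(b),

$$d(\pi^s,\mu)\le\varepsilon+216\,\varepsilon L\sigma.\tag{5}$$

Suppose instead that $1+W>n$, so that $\sigma=n$. By (1),

$$|F(\omega)|\le12\varepsilon\sum_ib_i(\omega_i)\le12\varepsilon\big(n+W+\log(1/\mu(\omega))\big).$$

Lemma 3(a) then gives $d(\pi^s,\mu)\le\varepsilon+24\varepsilon(L\sigma+W)$. This proves (i).

**Consequences of Theorem 1**

In cases (ii) and (iii), Theorem 1 gives a weighted power rule $\rho$ within $2\varepsilon$ of $\pi$. This rule satisfies (B$_{3\varepsilon}$). We apply that condition to two kinds of elementary structure:

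* two equally probable elements, with any admissible focal sets;
* two elements of source $k$ with focal set $\Theta$ and odds $e:1$, the other sources being vacuous.

The probabilities to be compared all lie in $[0.47,0.77]$, where $\log(x/(1-x))$ has slope less than 6. The first kind shows that changing one argument of $w$, within its domain, changes $\log w$ by at most $18\varepsilon$. The second shows that $|\alpha_k-1|\le18\varepsilon$. Normalising so that $w(\Theta,\dots,\Theta)=1$, we obtain $|\log w|\le18\varepsilon n$.

**(ii) Commutative Rules**

If $1+W\le n$ then (5) already gives the result. For the other case we first show that the exponents are all equal.

Take distinct indices $j,k$ and distinct points $v,v'\in\Theta$. Let $t_x$ be the following structure. Sources $j$ and $k$ each have two elements, with focal sets $\{v\}$ and $\{v'\}$. Their odds are $x:1$ in source $j$ and $1:x$ in source $k$. The other sources are vacuous.

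There are two live tuples, and under $\rho$ the odds on the one supporting $v$ are a constant times $x^{\alpha_j-\alpha_k}$. Interchanging the two sources turns $t_x$ into $t_{1/x}$, so $\pi$ gives this tuple the same probability in both structures. The two probabilities under $\rho$ therefore differ by at most $4\varepsilon$. But if $\alpha_j\ne\alpha_k$, one tends to 0 and the other to 1 as $x\to\infty$. So the exponents have a common value $\alpha$.

It follows that $\rho^s=[\mu e^F]$ with $F=\log w+(\alpha-1)\log\mu$. Thus $|F|\le18\varepsilon(n+\log(1/\mu))$, and Lemma 3(a) gives

$$d(\pi^s,\mu)\le2\varepsilon+36\,\varepsilon nL .$$

Since $\sigma=n$ when $1+W>n$, this proves (ii).

**(iii) Mass-Determined Rules**

Let source $k$ have two equally probable elements, with focal sets $\{v\}$ and $\Theta$, and let the other sources be vacuous. Splitting the first element into $m$ equally probable copies multiplies the odds on $\{v\}$ under $\rho$ by $m^{1-\alpha_k}$. Splitting the second instead multiplies them by $m^{\alpha_k-1}$. Neither operation changes the combined belief in $\{v\}$ under $\pi$. Letting $m\to\infty$ shows, as before, that $\alpha_k=1$.

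So $\rho^s=[\mu e^F]$ with $F=\log w$. If $1+W\le n$, apply Lemma 3(b) with $b_i=1$, $\ell=1$ and $a=18\varepsilon$. Its hypothesis is checked by changing the differing focal sets to $\Theta$, and it gives

$$d(\pi^s,\mu)\le2\varepsilon+324\,\varepsilon\sigma .$$

Otherwise $\sigma=n$, and (4) gives $d(\pi^s,\mu)\le2\varepsilon+36\varepsilon n$. This proves (iii). ∎

### 6.3 PROOF OF THE LOWER BOUNDS

**The Rules**

We use weighted power rules with $1\le\alpha_i\le1+\varepsilon$, in which changing one argument of $w$ changes $\log w$ by at most $\varepsilon$.

Any such rule satisfies (B$_\varepsilon$). On an elementary structure with two live tuples, it replaces the log-odds $x$ by $\alpha_kx+y$, where $|y|\le\varepsilon$. The function $\varphi(x)=1/(1+e^{-x})$ has $\varphi'(x)\le1/4$ and $|x|\varphi'(x)\le1/4$. Hence $|\varphi(\alpha_kx+y)-\varphi(x)|\le\varepsilon/2$.

Let $\log w$ be $\varepsilon$ times the number of its arguments that have odd cardinality. Taking every $\alpha_i=1$ gives a rule $\rho_1$ in class (iii). Taking every $\alpha_i=1+\varepsilon$ gives a rule $\rho_2$ in class (ii).

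**The Terms $\sigma$ and $L\sigma$**

Let each source have one *heavy* element of probability $1/2$, and $N-1$ *light* elements sharing the remainder equally. Let $S(\omega)$ be the number of heavy co-ordinates of $\omega$ minus the number of light ones. Under the product probability, $S$ is a sum of $n$ independent uniform signs.

We choose a set $R$ of tuples as follows, using the fact that a sum of $k$ such signs is at least $\sqrt k/2$ with probability at least $3/32$. (This follows from symmetry and the Paley–Zygmund inequality applied to the square of the sum.)

* If $W<3$, let $R$ contain every tuple. Here $\sigma\le2\sqrt n$, so $|S|\ge\sigma/4$ with probability at least $3/16$.
* If $W\ge3$, put $m=\min\{n,\lfloor W/3\rfloor\}$ and $R=\{|S|\ge\sqrt{nm/8}\}$. Dividing the co-ordinates into $m$ blocks, each of size at least $n/(2m)$, shows that $R$ has probability at least $(3/32)^m\ge e^{-W}$. Also $\sigma^2\le7nm$, so $|S|\ge\sigma/8$ throughout $R$.

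Next we choose focal sets that make $R$ the set of live tuples. Let $I_i(l)$ consist of $\{\omega\in R:\omega_i=l\}$ together with one or two extra points used nowhere else. The number of extra points is chosen so that $|I_i(l)|$ is odd exactly when $l$ is heavy. Let $\Theta$ be the union of these sets. As $n\ge2$, the intersection $\bigcap_iI_i(\omega_i)$ is $\{\omega\}$ if $\omega\in R$, and is empty otherwise.

The resulting structure $s$ has size $(n,N,W)$. Under $\mu=\pi^s_{DS}$ the distribution of $S$ is symmetric, and $\mu\{|S|\ge\sigma/8\}\ge3/16$.

For either of our two rules, $\rho^s=[\mu e^{\gamma S/2}]$. For $\rho_1$ we have $\gamma=\varepsilon$, and for $\rho_2$ we have $\gamma=\varepsilon(1+\log(N-1))\ge\varepsilon L/2$. By symmetry,

$$2\,d(\rho^s,\mu)\ \ge\ \rho^s\{S>0\}-\rho^s\{S<0\}\ =\ \frac{\mathbb E_\mu\sinh(\gamma|S|/2)}{\mathbb E_\mu\cosh(\gamma|S|/2)}\ \ge\ \mathbb E_\mu\tanh(\gamma|S|/2).$$

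The last inequality holds because $\tanh$ and $\cosh$ are both increasing on $[0,\infty)$, and so are non-negatively correlated. Therefore

$$d(\rho^s,\mu)\ge\tfrac3{32}\tanh(\gamma\sigma/16).$$

Since $\tanh x\ge\frac34\min\{1,x\}$ for $x\ge0$, this proves the lower bounds in (ii) and (iii). It also proves (i) when $W\le2L\sigma$.

**The Term $W$**

Suppose now that $W>2L\sigma$, so that $W>2$. Take the structure $t_x$ of section 6.2, with $x\ge1$ chosen so that $2x/(1+x)^2=e^{-W}$. Its weight of conflict is $W$, and $\log x\ge W-\log2\ge W/2$.

Dempster's rule gives each of the two live tuples probability $1/2$. The rule with $w=1$, $\alpha_j=1+\varepsilon$ and all other exponents equal to 1 gives them odds $x^\varepsilon:1$. The distance between the two is at least $\frac12\tanh(\varepsilon W/4)$. Since $V\le3W/2$ in this case, the proof of (i) is complete. ∎

In all these examples the live tuples have distinct singletons as their intersections. The distance $d$ is therefore attained by the combined belief in some proposition, as was claimed.

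## 7 DISCUSSION

Theorem 1 suggests that someone who finds (A) too strong gains little by accepting it only approximately. Under that theorem's mild hypotheses, the rules so admitted are uniformly close to rules that satisfy (A) exactly. The departures from Dempster's rule that can grow with the structure are those described by a weighting of the focal sets and an exponent for each source.

Theorem 2 gives Shafer's weight of conflict a further meaning. For two sources of two elements each, the worst-case error is of order $\min\{1,\varepsilon(1+W)\}$. So the weight of conflict measures how much an error in the assumptions can be magnified.

This unbounded magnification comes from giving different exponents to different sources. For a name-independent commutative rule the error is at most $400\,\varepsilon n(1+\log N)$, however nearly the sources contradict one another. In this sense the justification survives in examples like Zadeh's, even though the output of the rule is then very sensitive to its input. Very little commutativity is needed: the proof works unchanged if interchanging two sources never alters a combined belief by more than $9/10$.

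No assumption in the table removes the dependence on the number of sources. A tolerance of order $1/\sqrt n$ is needed even without conflict, and one of order $1/n$ is needed once the weight of conflict reaches $n$.

I do not know whether Theorem 1 holds without name-independence, if the weights are allowed to depend on names. Duplicated elements are what supply the product functions needed for Lemma 2. It would also be interesting to know what happens for restricted classes of sources, such as Bayesian ones, in which padding is not available.

## References

Binette, O., 18, A note on reverse Pinsker inequalities, arXiv:1805.05135.

Chambers, C. P., Masatlioglu, Y. and Raymond, C., 23, Coherent distorted beliefs, arXiv:2310.09879.

Day, M. M., 57, Amenable semigroups, *Illinois Journal of Mathematics* 1, 509–544.

Dempster, A. P., 67, Upper and lower probabilities induced by a multivalued mapping, *Annals of Mathematical Statistics* 38, 325–339.

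Dubois, D. and Prade, H., 86, On the unicity of Dempster rule of combination, *International Journal of Intelligent Systems* 1, 133–142.

Fixsen, D. and Mahler, R. P. S., 97, The modified Dempster-Shafer approach to classification, *IEEE Transactions on Systems, Man, and Cybernetics A* 27, 96–104.

Genest, C., 84, A characterization theorem for externally Bayesian groups, *Annals of Statistics* 12, 1100–1105.

Hyers, D. H., 41, On the stability of the linear functional equation, *Proceedings of the National Academy of Sciences* 27, 222–224.

John, F. and Nirenberg, L., 61, On functions of bounded mean oscillation, *Communications on Pure and Applied Mathematics* 14, 415–426.

Klawonn, F. and Schwecke, E., 92, On the axiomatic justification of Dempster's rule of combination, *International Journal of Intelligent Systems* 7, 469–478.

McDiarmid, C., 89, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188.

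Sandomirskiy, F. and Tamuz, O., 23, Decomposable stochastic choice, early version of arXiv:2312.04827.

Sason, I., 15, On reverse Pinsker inequalities, arXiv:1503.07118.

Shafer, G., 76, *A Mathematical Theory of Evidence*, Princeton University Press.

Smets, P., 90, The combination of evidence in the transferable belief model, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 12, 447–458.

Székelyhidi, L., 86, Note on Hyers's theorem, *C. R. Math. Rep. Acad. Sci. Canada* 8, 127–129.

Wilson, N., 93, The assumptions behind Dempster's rule, *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 527–534; arXiv:1303.1518.

Zadeh, L. A., 84, Review of *A Mathematical Theory of Evidence*, *AI Magazine* 5(3), 81–83.

Zhang, L., 94, Representation, independence, and combination of evidence in the Dempster-Shafer theory, in *Advances in the Dempster-Shafer Theory of Evidence*, Wiley, 51–69.
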